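Claude

*Autonomous unpublished manuscript*

UDC 519.85

# A SHARP THRESHOLD FOR APPROXIMATE MINIMIZATION OF THE SAVAGE FUNCTION

We ask how many decisions must be tried in order to minimize Savage's regret within a factor $C>1$ and an additive error $\varepsilon$. The costs are convex and Lipschitz on a convex body of fixed dimension $n\ge2$, and the number of states of nature is arbitrary. Methods are deterministic, and a trial reveals the cost and a subgradient in every state. The worst-case number of trials has order $\varepsilon^{-(n-1)}$, $\varepsilon^{-(n-1)/(2n-1)}$ or $\log(1/\varepsilon)$, according as $C$ is below, equal to or above $2-1/(n+1)$.

Keywords: *Savage function, minimax regret, oracle complexity, Helly's theorem.*

Savage's criterion [1] is traditionally applied to a table with one row per decision and one column per state of nature. When the decisions form a convex set, only finitely many rows can be computed, so the column minima are unknown. Godonoaga, Blanutsa and Chumakov [2] deal with this by running an internal optimization process for each of the $m$ states, and an external process for the regret. The number of rows then grows with $m$. We ask how good a decision can be obtained without the internal processes.

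The method of Zhang et al. [3] for the stochastic problem also keeps one process per state. The rates of Kretzu, Ullrich and Efroni [4] do not depend on $m$, but their methods receive the column minima as input. Carmon et al. [5] study the complexity of minimizing a maximum of losses, where no unknown minima occur. Scenario aggregation for combinatorial regret problems [6] gives factors proportional to $m$. To our knowledge, neither the threshold nor the rates below have appeared before.

We use John's theorem [7] and the usual volume argument for cutting planes [8]. Lemma 2 is a weighted form of the classical derivation of the Minkowski–Radon inequality from Helly's theorem, see [9]. The benefit of mixing candidates rather than selecting one is also known in density estimation [10].

Let $U\subset\mathbb R^n$ be a known compact convex set with non-empty interior and diameter at most 1. The cost $r_i(u)=r(u,Q_i)$ in state $i=1,\dots,m$ is convex on $U$. At every point it has a designated subgradient $g_i(u)$ of norm at most 1. Put

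$$r_i^*=\min_U r_i,\qquad R(u)=\max_i\,(r_i(u)-r_i^*),\qquad R^*=\min_U R .$$

A *trial* at $x\in U$ returns $r_i(x)$ and $g_i(x)$ for all $i$. Let $N_n(C,\varepsilon)$ be the least $N$ such that, for every $U$ and $m$, some deterministic method with at most $N$ trials always returns $u\in U$ with

$$R(u)\le C R^*+\varepsilon. \tag{1}$$

Write $\gamma=n/(n+1)$ and $\kappa=1+\gamma=2-1/(n+1)$. The main result, Theorem 4, implies that for fixed $n\ge2$ and $C$, as $\varepsilon\to0$,

$$N_n(C,\varepsilon)\asymp\begin{cases}\varepsilon^{-(n-1)},&1<C<\kappa,\\ \varepsilon^{-(n-1)/(2n-1)},&C=\kappa,\\ \log(1/\varepsilon),&C>\kappa.\end{cases}\tag{2}$$

**Remark.** We count rows, each of which has $m$ entries. This is the relevant measure when simulating a decision is expensive and pricing its outcome in each state is cheap. Computation between trials is not counted.

We begin with an explicit method for factors above the threshold.

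**Theorem 1.** *For fixed $n$ and $C>\kappa$, and for $0<\varepsilon\le1$, we have $N_n(C,\varepsilon)=O(\log(2/\varepsilon))$.*

**Demonstration.** Let $X$ be the current set of trial points. Define the records $\hat r_i=\min_X r_i$ and the observed regrets $p(x)=\max_i(r_i(x)-\hat r_i)$. Since $r_i^*\le\hat r_i\le r_i(x')$,

$$0\le p(x)\le R(x)\le p(x)+R(x')\qquad(x,x'\in X). \tag{3}$$

We need three lemmas. Throughout, $\Delta$ is the standard simplex in $\mathbb R^{n+1}$, with vertices $e_0,\dots,e_n$.

**Lemma 1.** *Let $\rho_0,\dots,\rho_n>0$ and $1/2\le\theta\le1$. Choose $S>0$ so that the numbers $\lambda_j=\max(S/\rho_j-\theta,0)$ sum to 1, and put $\Phi=\sum_k\lambda_k/(\lambda_k+\theta)$. Then*

$$\sum_{k\ne j}\lambda_k\rho_k\le\theta\rho_j+S(\Phi-1), \tag{4}$$

*with equality if $\lambda_j>0$, and*

$$\Phi\le\frac1{\theta+1/(n+1)}-\frac1{16}\sum_k\Big(\lambda_k-\frac1{n+1}\Big)^2. \tag{5}$$

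**Proof of Lemma 1.** The number $S$ exists by continuity. We have $\lambda_k\rho_k=S\lambda_k/(\lambda_k+\theta)$ for all $k$. Also $\lambda_j\rho_j\ge S-\theta\rho_j$, with equality if $\lambda_j>0$. This gives (4).

The second derivative of $z/(z+\theta)$ is at most $-1/8$ on $[0,1]$. Expanding at $1/(n+1)$ and summing gives (5). Lemma 1 is proved.

**Lemma 2.** *From the table alone, linear programming finds a point $u\in\operatorname{conv}X$ with $R(u)\le\kappa\min_XR$.*

**Proof of Lemma 2.** For $x\in X$, let $V_x$ be the set of convex combinations $\sum_{y\in X}\alpha_yy$ with

$$\sum_{y\ne x}\alpha_yp(y)\le\gamma p(x).$$

Take any $x_0,\dots,x_n\in X$. If some $p(x_j)=0$, then $x_j$ lies in every $V_x$. Otherwise apply Lemma 1 with $\rho_j=p(x_j)$ and $\theta=\gamma$. Then $\Phi\le1$, so $\sum\lambda_kx_k$ lies in every $V_{x_j}$.

Helly's theorem states that a family of compact convex sets in $\mathbb R^n$ has a common point if every $n+1$ of them do. Hence the linear system expressing $u\in\bigcap_xV_x$ is solvable. For a solution $u$ and any $x\in X$, convexity and (3) give

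$$R(u)\le R(x)+\sum_{y\ne x}\alpha_yp(y)\le R(x)+\gamma p(x)\le\kappa R(x).$$

Lemma 2 is proved.

**Lemma 3.** *For fixed $n$ and $0<\eta\le1$, and for $0<\varepsilon\le1$, one can make $O(\log(2/\varepsilon))$ trials so that $\min_XR\le(1+\eta)R^*+\varepsilon$.*

**Proof of Lemma 3.** Put $t=\eta/(1+\eta)$, start with $K=U$, and repeat the following step.

By John's theorem, there are affine coordinates in which $B\subset K\subset nB$, where $B$ is the unit ball. Let $P$ be the cross-polytope with vertices at $\pm1/2$ on the axes. It contains $B/(2\sqrt n)$. Make trials at the vertices of $P$ and at a $t/(2\sqrt n)$-net of $K$. This takes a bounded number of trials, and for every $v\in K$ some trial point lies in $(1-t)v+tP$.

Let $y$ be a vertex of $P$ with the largest $p(y)$, and let state $i$ attain $p(y)$. Remove from $K$ the points with $\langle g_i(y),v-y\rangle>0$. If $g_i(y)=0$, remove all of $K$ and stop.

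Every removed point $v$ has $r_i(v)\ge r_i(y)$, so $R(v)\ge p(y)$. Put $\beta=\min_XR$. By (3) and convexity, $R\le\beta+R(v)$ on $P$. Therefore $\beta\le(1-t)R(v)+t(\beta+R(v))$, that is,

$$\beta\le(1+\eta)R(v). \tag{6}$$

A cut removes one half of the ball $y+B/2\subset K$ and keeps the other half. So $K$ remains a convex body and loses at least the fraction $(2n)^{-n}/2$ of its volume. After $O(\log(2/\varepsilon))$ steps its volume is less than $(\varepsilon/2)^n\operatorname{vol}U$.

By then some point $v\in(1-\varepsilon/2)u^*+(\varepsilon/2)U$ has been removed, where $u^*$ minimizes $R$. This point has $R(v)\le R^*+\varepsilon/2$, and (6) applies to it. Lemma 3 is proved.

**Proof of Theorem 1.** Apply Lemma 3 with $\eta=\min(1,C/\kappa-1)$ and error $\varepsilon/2$, and then Lemma 2. Theorem 1 is proved.

**Remark.** By Lemma 3, an almost optimal decision is tried quickly, whatever the number of states. The factor $\kappa$ arises because the method cannot tell which trial point it is.

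Next we bound the cost of approaching the threshold.

**Theorem 2.** *For fixed $n\ge2$, uniformly in $0<\delta\le1/(n+1)$ and $0<\varepsilon\le1$,*

$$N_n(\kappa+\delta,\varepsilon)=O\big(\log(2/\varepsilon)+\delta^{-1/2}\big).$$

**Demonstration.** Call a problem on $U$ with $m$ states a *candidate* if it agrees with all answers received so far. For a candidate $a$, let $R_a$ be its Savage function **plus $\varepsilon$**, and put $\rho_a=\min_UR_a>0$.

A *conflict* is a list of $n+1$ candidates whose sets $\{u\in U:R_a(u)\le(\kappa+\delta)\rho_a\}$ have no common point. If there is no conflict, Helly's theorem gives a point in all these sets. Since $\kappa+\delta\le2$, that point satisfies (1) with $C=\kappa+\delta$. Trials can only remove conflicts, and our aim is to remove them all.

Let $a$ be a candidate and let $x,x'$ be trial points. Take a state $i$ attaining $R_a(x)$ and put

$$A(v)=r_i(x)+\langle g_i(x),v-x\rangle-r_i^*+\varepsilon,$$

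where $r_i^*$ refers to $a$. The first two terms minorize the $i$-th cost of every candidate $b$. Adding and subtracting the observed value $r_i(x')$, we obtain

$$A(x)=R_a(x),\qquad A\le R_a,\qquad A\le R_a(x')+R_b\quad\text{on }U. \tag{7}$$

In particular,

$$R_a(x)\le R_a(x')+R_b(x). \tag{8}$$

In the next two lemmas, $0<\eta\le\eta_0$, where $\eta_0$ is sufficiently small. Both $\eta_0$ and the implied constants depend only on $n$. We assume the following.

(H1) Every member $a$ of a conflict has a trial point $x_a$ with $R_a(x_a)\le(1+\eta)\rho_a$.

(H2) There is a trial point $u$ with $R_a(u)\le\kappa(1+\eta)\rho_a$ for all such $a$.

Fix a conflict and number its members $0,\dots,n$. For $\mu\in\mathbb R^{n+1}$ with $\sum\mu_k=1$, put

$$x(\mu)=\sum_k\mu_kx_k,\qquad L_j(\mu)=\rho_j+\sum_{k\ne j}\mu_k\rho_k.$$

On $\mathbb R^{n+1}$ we use the norm $|\mu|=\sum|\mu_k|$.

**Lemma 4.** *The points $x_0,\dots,x_n$ are affinely independent. Write $u=x(\lambda)$. After dividing all the functions $R_a$ by a suitable common positive number, the following hold for every $j$:*

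*(a) $\rho_j=1+O(\sqrt\eta)$, $\ \lambda_j=\frac1{n+1}+O(\sqrt\eta)$, and $L_j(\lambda)=\kappa\rho_j+O(\eta)$;*

*(b) $R_j(u)\ge(\kappa-O(\eta))\rho_j$;*

*(c) $R_b(x(\mu))\ge\sum_{k\ne j}\mu_k\rho_k-O(\eta|\mu|)$ for every candidate $b$, whenever $x(\mu)\in U$.*

**Proof of Lemma 4.** By (8), (H1) and convexity,

$$R_j(x(\mu))\le(1+\eta)L_j(\mu)\qquad(\mu\in\Delta). \tag{9}$$

*Stage 1.* Apply Lemma 1 with $\theta=\gamma-2\eta$, and call the weights $\lambda^0$. If $\Phi\le1$, then (4) and (9) give

$$R_j(x(\lambda^0))\le(1+\eta)(\kappa-2\eta)\rho_j\le\kappa\rho_j$$

for all $j$, which is impossible in a conflict. So $\Phi>1$.

Now (5) gives $\Phi=1+O(\eta)$ and $\lambda_j^0=\frac1{n+1}+O(\sqrt\eta)$. All weights are therefore positive, and $S/\rho_j=\lambda^0_j+\theta=1+O(\sqrt\eta)$. Divide all functions by $S$. Equality in (4) shows that, whenever $\sum w_k=0$,

$$L_j(\lambda^0+w)=\kappa\rho_j-w_j+O(\eta+\sqrt\eta\,|w|). \tag{10}$$

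*Stage 2.* Suppose that $\mu^*\in\Delta$ has all coordinates at least $1/(2n+2)$. Suppose also that an affine function $A\le R_j$ satisfies $A(x(\mu^*))\ge L_j(\mu^*)-O(\eta)$. By (9), the numbers $A(x_k)-L_j(e_k)$ are at most $O(\eta)$. Their average with weights $\mu^*$ is at least $-O(\eta)$. Each is therefore $O(\eta)$ in absolute value, and

$$A(x(\mu))=L_j(\mu)+O(\eta|\mu|)\quad\text{whenever }\textstyle\sum\mu_k=1. \tag{11}$$

Such a function exists for every $j$. To see this, take $\mu^*=\lambda^0+w$, where $w_k=J\eta$ for $k\ne j$ and $w_j=-nJ\eta$. By (9) and (10), for $k\ne j$,

$$R_k(x(\mu^*))\le\kappa\rho_k-J\eta+O(\eta+J\eta^{3/2})\le\kappa\rho_k,$$

provided that $J=J(n)$ is chosen large and then $\eta_0$ small. Since we have a conflict,

$$R_j(x(\mu^*))>\kappa\rho_j\ge L_j(\mu^*)-O(\eta).$$

Thus an affine function $A_j$ supporting $R_j$ at $x(\mu^*)$ satisfies (11).

*Stage 3.* By (11), $A_j(x_j)=1+O(\sqrt\eta)$, and $A_j(x_k)=2+O(\sqrt\eta)$ for $k\ne j$. If $\sum w_k=0$ and $\sum w_kx_k=0$, then for every $j$

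$$0=\sum_kw_kA_j(x_k)=-w_j+O(\sqrt\eta\,|w|).$$

Hence $w=0$, which proves affine independence.

Now write $\lambda=\lambda^0+w$. From $A_j(u)\le R_j(u)$, (H2), (10) and (11), we get $-w_j\le O(\eta+\sqrt\eta\,|w|)$ for all $j$. Since $\sum w_j=0$, it follows that $|w|=O(\eta)$. This proves (a), and $R_j(u)\ge A_j(u)$ then gives (b).

Finally, take the function $A$ of (7) with $a=j$, $x=u$ and $x'=x_j$. By (a) and (b), it meets the assumptions of Stage 2 at $\mu^*=\lambda$. So (11) holds for it, and $R_b\ge A-R_j(x_j)$ gives (c). Lemma 4 is proved.

One conflict now suffices to locate the optimal decisions of the members of all the others.

**Lemma 5.** *The fixed conflict determines $n+1$ segments in $\mathbb R^{n+1}$, each of length $O(\sqrt\eta)$, with the following property. Let $b$ belong to any conflict, and let $v=x(\mu)$ minimize $R_b$. Then $|\mu|=O(1)$, and $\mu$ lies within $O(\eta)$ of one of the segments. Moreover, $R_b\le3\rho_b$ on $x(\Delta)$.*

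**Proof of Lemma 5.** Choose $j$ maximizing $\mu_j/\lambda_j$, and put $\tau=\lambda_j/\mu_j\in(0,1]$. Rescale so that $\rho_j=1$, which preserves the estimates of Lemma 4. Put $T=\sum_{k\ne j}\mu_k\rho_k$.

By the choice of $j$,

$$u=\tau v+\sum_{k\ne j}(\lambda_k-\tau\mu_k)x_k$$

is a convex combination. By (8) and (H1),

$$R_b(x_k)\le(1+\eta)(\rho_b+\rho_k). \tag{12}$$

Applying Lemma 4(b) to a conflict containing $b$, we find

$$(\kappa-O(\eta))\rho_b\le R_b(u)\le(1+\eta)\Big(\rho_b+\sum_{k\ne j}(\lambda_k-\tau\mu_k)\rho_k\Big).$$

The last sum lies between $0$ and $\max\rho_k$, so $\rho_b=O(1)$. Lemma 4(a) then gives

$$\gamma\rho_b\le\gamma-\tau T+O(\eta). \tag{13}$$

Lemma 4(c) gives $\rho_b\ge1-\mu_k-O(\sqrt\eta\,|\mu|)$ for every $k$. Together with $\sum\mu_k=1$, this implies $|\mu|=O(1)$. Also, $\mu_j\ge\lambda_j$ is bounded away from zero.

Put

$$D=T-n\min_{k\ne j}\mu_k\rho_k\ge0,\qquad E=\eta+\sqrt\eta\,(|T|+D).$$

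For $k\ne j$ we have $|\mu_k\rho_k-T/n|\le D$. Consequently $\mu_j=1-\sum_{k\ne j}\mu_k=1-T+O(E)$. Multiplying (13) by $n+1$, we obtain

$$n\rho_b\le n-\frac T{\mu_j}+O(E)=n-T-\frac{T^2}{\mu_j}+O(E).$$

For the opposite bound, use Lemma 4(c), omitting the index $k\ne j$ that minimizes $\mu_k\rho_k$:

$$n\rho_b\ge n(\mu_j+T)-(T-D)-O(\eta)\ge n-T+D-O(E).$$

The terms linear in $T$ cancel, leaving

$$D+T^2=O\big(\eta+\sqrt\eta\,|T|+\sqrt\eta\,D\big).$$

Hence $T=O(\sqrt\eta)$ and $D=O(\eta)$. So $\mu$ is within $O(\eta)$ of the segment

$$\Big\{\nu:\ \textstyle\sum\nu_k=1,\ \ \nu_k=z\rho_j/\rho_k\ \ (k\ne j),\ \ |z|\le J'\sqrt\eta\Big\}$$

for a suitable $J'=J'(n)$. These $n+1$ segments do not depend on $b$.

We have also shown that $\rho_b\ge1-O(\sqrt\eta)$. The last assertion therefore follows from (12) and convexity. Lemma 5 is proved.

**Proof of Theorem 2.** Run Lemma 3 with $\eta=\eta_0$ and error $\eta_0\varepsilon$. Every candidate would have produced the same run, so (H1) holds with $\eta_0$. We show how to halve $\eta$ in (H1) with $O(\eta^{-1/2})$ further trials.

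Make a trial at the point $u$ of Lemma 2. This secures (H2). If a conflict remains, fix one, and put $t=\eta/4$ and $G=\lceil(n+1)/t\rceil$.

Consider any $b$ and $v=x(\mu)$ as in Lemma 5. Round the coordinates of $(1-t)\mu$ up to multiples of $1/G$. Their sum is at most 1, so we may increase one of them to make it exactly 1. The resulting vector $\mu'$ lies in $(1-t)\mu+t\Delta$. Hence $x(\mu')\in U$, $|\mu'-\mu|=O(\eta)$, and

$$R_b(x(\mu'))\le(1-t)\rho_b+3t\rho_b=(1+\eta/2)\rho_b.$$

It therefore suffices to try all points of $U$ whose barycentric coordinates lie in $G^{-1}\mathbb Z^{n+1}$ and within $O(\eta)$ of the segments. There are $O(\eta^{-1/2})$ of them.

Repeat until no conflict remains or $\eta\le\delta/2$. The numbers of trials sum to $O(\delta^{-1/2})$. Once $\eta\le\delta/2$, the point of Lemma 2 satisfies $R_a(u)\le(\kappa+\delta)\rho_a$ for every member of every conflict, so no conflict exists. Theorem 2 is proved.

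We turn to the lower bound.

**Theorem 3.** *Let $n\ge2$, let $M\ge1$ be an integer, and let $U$ be a ball of diameter 1. Consider any deterministic method that makes fewer than $M$ trials on problems with $(n+1)M$ states. There are such a problem and a number $\rho\ge c_nM^{-1/(n-1)}$, where $c_n>0$ depends only on $n$, for which the output $u$ satisfies*

$$R^*\le\rho,\qquad R(u)\ge\big(\kappa+(60M)^{-2}\big)\rho .$$

**Demonstration.** Each state will have a long narrow valley, whose depth can be learned only by a trial inside it. We work in the $n$-dimensional hyperplane $H=\{x\in\mathbb R^{n+1}:\sum x_j=1\}$ and rescale at the end. Here $x_j$ denotes a coordinate, with indices taken modulo $n+1$.

*Stage 1. The functions.* Put

$$G=\lceil M^{1/(n-1)}\rceil,\quad \theta=\frac1{5G},\quad h=(24M)^{-2},\quad s_k=24kh\quad(1\le k\le M).$$

Then $h\le s_k\le\sqrt h\le1/24$. Choose distinct points $a_1,\dots,a_M$ of $G^{-1}\mathbb Z^{n-1}\cap[1,2)^{n-1}$, ordered so that their first coordinates do not decrease. Let $e=(1,0,\dots,0)\in\mathbb R^{n-1}$.

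For each $j$, introduce affine coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ on $H$ by

$$y_1=x_j-1,\qquad y_l=x_{j+l}-x_{j+1}\ \ (2\le l\le n-1),\qquad t=x_{j+n}-x_{j+1}.$$

Define the convex functions

$$\ell_{jk}=1-\frac{1+h}{1+s_k}\,x_j,$$

$$W_{jk}=\tfrac16\max\big(\|y-s_ke-ta_k\|_\infty-\theta t,\ -t\big)-h,$$

$$F_{jk}=\max(\ell_{jk},W_{jk}).$$

Let $v_{jk}\in H$ have $j$-th coordinate $1+s_k$ and all other coordinates $-s_k/n$. At this point $(y,t)=(s_ke,0)$, so

$$F_{jk}(v_{jk})=-h. \tag{14}$$

In each of the $n+1$ coordinate systems, $v_{jk}$ has $\|y\|_\infty\le1.1$ and $|t|\le1.1$. So every $W_{j'k'}$ is less than 1 there. Since $s_{k'}\ge h$, every $\ell_{j'k'}$ is at most $1+s_k/n$ there. Thus

$$F_{j'k'}(v_{jk})\le1+s_k/n\qquad\text{for all }j',k'. \tag{15}$$

Let $w_{jk}$ be the point with $t=60G$ and $y=s_ke+ta_k$. There $W_{jk}=-2-h$ and $\ell_{jk}\le-h-t/2$, so

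$$F_{jk}(w_{jk})=-2-h. \tag{16}$$

Let $U$ be a ball in $H$ of radius $O(G)$ containing all the points $v_{jk}$ and $w_{jk}$.

*Stage 2. For fixed $j$, the sets $\{F_{jk}\le0\}$ are pairwise disjoint.* Suppose that a point lies in those numbered $k<k'$. Then $t\ge-6h$, and the vector $z=(s_{k'}-s_k)e+t(a_{k'}-a_k)$ satisfies

$$\|z\|_\infty\le12h+2\theta t.$$

If $t\le0$, this contradicts $z_1\ge24h-6h$. If $t>0$, the ordering of the $a_k$ gives $\|z\|_\infty\ge\max(24h,5\theta t)>12h+2\theta t$, again a contradiction.

*Stage 3. Two indistinguishable problems.* Run the method on the costs $r_{jk}=\max(F_{jk},0)$, all of which have minimum 0. Its output $u$ has $u_j\le1/(n+1)$ for some $j$. By Stage 2, there is a $k$ such that $F_{jk}>0$ at every trial point.

Put $s=s_k$ and $\rho=1+s/n$, and replace this one cost by $\max(F_{jk},-\rho-h)$. The cost is unchanged near every trial point, so we may keep the same answers, and the method still returns $u$.

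By (16), the new cost has minimum $-\rho-h$. By (14) and (15), $R^*\le R(v_{jk})\le\rho$. On the other hand,

$$R(u)-\kappa\rho\ \ge\ \ell_{jk}(u)+h-\gamma\rho\ \ge\ 1+h-\frac{1+h}{(n+1)(1+s)}-\frac{n+s}{n+1}\ =\ h-\frac{s^2+h}{(n+1)(1+s)}.$$

Since $s^2\le h$, $n\ge2$ and $\rho\le2$, this is at least $h/3\ge(60M)^{-2}\rho$.

All the functions have subgradients bounded in terms of $n$. Scaling $U$ to diameter 1 and the subgradients to norm at most 1 divides all regrets by $O(G)=O(M^{1/(n-1)})$. Theorem 3 is proved.

These results combine into one formula, which also covers factors $C$ that approach $\kappa$ as $\varepsilon\to0$.

**Theorem 4.** *Fix $n\ge2$ and $C_0>1$. For $C\ge C_0$ and $0<\varepsilon\le1/4$, let $q$ be the unique positive root of*

$$q^{-2}=C-\kappa+\varepsilon\,q^{1/(n-1)}. \tag{17}$$

*Then $N_n(C,\varepsilon)\asymp q+\log(1/\varepsilon)$, with constants depending only on $n$ and $C_0$. In particular, (2) holds.*

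**Demonstration.** The root exists and is unique because the left side of (17) decreases from infinity to zero, while the right side increases to infinity.

*Stage 1. The lower bound.* Put $N=N_n(C,\varepsilon)$. For $m=1$ we have $R^*=0$, and (1) is ordinary minimization of a 1-Lipschitz convex function to accuracy $\varepsilon$. On a ball of diameter 1 this requires at least $c\log(1/\varepsilon)-c'$ first-order queries, for positive constants $c,c'$ [8]. The two costs $\pm u_1$ on the same ball show that $N\ge1$. Together these give $N=\Omega(\log(1/\varepsilon))$.

Theorem 3 with $M=N+1$ gives

$$(60M)^{-2}\le C-\kappa+\varepsilon M^{1/(n-1)}/c_n .$$

Comparison with (17) yields $q\le M\max(60,c_n^{1-n})$. So $N=\Omega(q)$.

*Stage 2. The upper bound.* Put

$$\theta=\min\Big(\frac12,\frac{C_0-1}3\Big),\qquad \rho=q^{-1/(n-1)},\qquad \tau=\frac{\theta}{32}\min(1,\rho),\qquad t=\frac\theta4 .$$

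Run Lemma 3 with $\eta=\theta$ and error $\tau$. Let $z\in X$ minimize $p$. By (3), $R(z)\le2\min_XR\le4R^*+2\tau$.

For each integer $k\ge0$ with $(1-t)^k\ge\tau/2$, make trials at a $\tau$-net of $U\cap\{x:\|x-z\|=(1-t)^k\}$. The net for $k$ needs $O(((1-t)^k/\tau)^{n-1})$ points. So the total number of trials so far is $O(\tau^{1-n})=O(1+q)$.

Let $w$ minimize $r_i$. If $\|w-z\|\le\tau$, then $\hat r_i\le r_i^*+\tau$. Otherwise one of the spheres meets the segment $[z,w]$ at a point $(1-t')w+t'z$ with $0\le t'\le t$. At this point $r_i-r_i^*\le tR(z)\le\theta R^*+\tau$. In both cases,

$$\hat r_i\le r_i^*+\theta R^*+2\tau.$$

Let $z'$ minimize $p$ in the enlarged table. Then

$$p(z')\le(1+\theta)R^*+\tau,\qquad R^*\le R(z')\le p(z')+\theta R^*+2\tau. \tag{18}$$

The method now branches on the observed number $p(z')$.

**Case A:** $p(z')\ge7\tau/\theta$. By (18), $3\tau\le\theta R^*$, and so $R(z')\le(1+3\theta)R^*\le CR^*$. Return $z'$.

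**Case B:** $p(z')<7\tau/\theta$. By (18), $R^*\le16\tau/\theta\le\rho/2$. Run the method of Theorem 2 with $\delta=\min(q^{-2},1/(n+1))$ and error $\varepsilon/2$. It makes $O(q+\log(1/\varepsilon))$ trials. By (17), its output satisfies

$$R(u)\le(\kappa+q^{-2})R^*+\frac\varepsilon2=\Big(C+\frac\varepsilon\rho\Big)R^*+\frac\varepsilon2\le CR^*+\varepsilon .$$

It remains to solve (17) for fixed $C$ as $\varepsilon\to0$. If $C<\kappa$, then $q\sim((\kappa-C)/\varepsilon)^{n-1}$. If $C=\kappa$, then $q=\varepsilon^{-(n-1)/(2n-1)}$. If $C>\kappa$, then $q\le(C-\kappa)^{-1/2}$. Theorem 4 is proved.

**Remark.** The restriction $n\ge2$ is necessary. For $n=1$ each sphere has at most two points, and (18) with $\tau=\varepsilon/3$ gives (1) in $O(\log(1/\varepsilon))$ trials for every fixed $C>1$.

**Conclusions.** In fixed dimension $n\ge2$, a deterministic method can guarantee a factor $C$ for any number of states, using the same order of trials as a single convex minimization, exactly when $C>2-1/(n+1)$. At or below this factor, Theorem 3 forces the number of trials to grow at least linearly with the number of states once $\varepsilon$ is small enough.

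The method of Theorem 1 uses only ellipsoidal rounding, nets, cuts and one linear program. The method of Theorem 2 searches among all problems consistent with the data, and no bound on its running time is claimed. The best dependence of the constants on $n$, and the effect of randomization, are not determined here.
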